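\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\title{A short, operational proof of source-channel separation over
compound channels with random codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper has three parts, one for each separation theorem of Agarwal, Mitter and Sahai \cite{AMS}. Throughout, alphabets are finite, random codes are allowed, and fidelity is measured by the probability of excess distortion.

Part I gives a new proof of their main theorem. Its central assertion is that a general, compound channel which carries an i.i.d.\ source within an additive distortion $D$ also carries bits at every rate below the operational rate-distortion function, with no change in the channel input distribution. The proof uses a maximization over a finite set, elementary counting, the union bound and the weak law of large numbers. It needs neither types, nor information measures, nor the rate-distortion theorem. With the ergodic theorem, it extends to stationary ergodic sources.

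Part II applies the same code to a network with mutually independent sources.

Part III treats a source which is uniform on one type class, under a permutation invariant distortion function and the technical condition assumed in \cite{AMS}.
\end{abstract}

\section{Part I: the point-to-point setting}

\subsection{Introduction to Part I and its contribution}

Shannon \cite{Shannon} showed that nothing is lost by separating lossy source coding from channel coding over a discrete memoryless channel. Theorem I.1 of \cite{AMS} extends this, for random codes, to channels which are compound \cite{CK} and general \cite{VH}. The difficult half of that theorem turns a black box which reproduces a source within distortion $D$ into a reliable bit pipe.

The code used for this purpose goes back to \cite{ASM}. Codewords are drawn from the source distribution, and the decoder looks for a typical codeword within distortion $D$ of the output. What has to be shown is that the typical part of every distortion ball has small probability. In \cite{ASM,AMS} and in the later account \cite{AMS1}, this is done by a calculation with joint types. The resulting exponent is a mutual information for a perturbed source. Continuity in the source distribution removes the perturbation, and the rate-distortion theorem then converts the exponent into the operational rate-distortion function.

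Elkayam and Feder \cite{EF} give an information-spectrum proof for a general channel. They take the estimate on balls as a hypothesis, called sphere packing optimality, and for i.i.d.\ sources they refer to the method of types. An operational argument for a single type class is given in Part III of \cite{AMS}, where the passage to i.i.d.\ sources is referred to Chapter 5 of \cite{Thesis}.

The contribution of Part I is a proof in which the probability of a ball is never calculated. Balls which are too heavy are removed from the source space, so that what remains of every ball is light by construction. There are few removed balls, and so their centers form a source code of low rate. If this code worked with appreciable probability, then using it whenever it works would compress the source below the rate-distortion function. Hence almost nothing has been removed, and the remainder can serve as the typical set.

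The layered random code is that of \cite{ASM,AMS}. The removal is a form of the greedy covering argument of Stein \cite{Stein} and Lov\'asz \cite{Lovasz}. That low-rate source codes almost always fail is the known strong converse \cite{CK,Kieffer}. It is proved below from the definition, and not quoted. Proving a converse by assembling an impossibly good code is a familiar device in ergodic source coding; see, for example, \cite{OS}. What is offered as new is the use of a greedy covering to construct the decoder, and the resulting proof of separation.

\subsection{Notation and definitions for Part I}\label{Notation}

Logarithms are to base $2$. The source alphabet $\mathcal X$, the reproduction alphabet $\mathcal Y$ and the channel alphabets $\mathcal I,\mathcal O$ are finite. The source block $X^n$ is i.i.d., and $P(A)\triangleq\Pr(X^n\in A)$ for $A\subseteq\mathcal X^n$. A level $D\ge0$ and an arbitrary function $d:\mathcal X\times\mathcal Y\to[0,\infty)$ are given. The largest value of $d$ is $d_{\max}$, and
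\[
d^n(x,y)\triangleq\sum_{i=1}^n d(x_i,y_i).
\]
For a word $y\in\mathcal Y^n$ and a codebook $C\subseteq\mathcal Y^n$, put
\[
B(y)\triangleq\{x:d^n(x,y)\le nD\},\quad B(C)\triangleq\bigcup_{y\in C}B(y).
\]
The word $y$ is said to \emph{cover} the members of the ball $B(y)$.

A channel $k$ is any sequence of transition probabilities $k^n$ from $\mathcal I^n$ to $\mathcal O^n$. A compound channel is a non-empty set $\mathcal A$ of channels. A code may not depend on $k\in\mathcal A$. It may be random: encoder and decoder may share randomness which is independent of the source and of the channel noise.

$\mathcal A$ \emph{communicates the source within distortion $D$} if some encoder-decoder produces from $X^n$ an output $Y^n$ with
\begin{equation}\label{Box}
\Pr\big(X^n\notin B(Y^n)\big)\le\omega_n\quad\forall k\in\mathcal A,
\end{equation}
where $\omega_n\to0$. Rate $R\ge0$ is \emph{reliably achievable} if there are codes with $2^{\lfloor nR\rfloor}$ messages whose error probability, averaged over the shared randomness, tends to $0$ uniformly over messages and over $k\in\mathcal A$. As in \cite{AMS}, two architectures \emph{consume the same channel resources} if, for every $k$, they give the channel input the same distribution.

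The operational rate-distortion function $R^P_X(D)$ is the infimum of the rates of source codes whose probability of excess distortion tends to $0$. This probability is not increased by fixing the best realization of the code and encoding to a nearest reproduction word. Thus $R^P_X(D)$ is the infimum of those $s\ge0$ for which there are codebooks $G_n\subseteq\mathcal Y^n$ with
\begin{equation}\label{RD}
|G_n|\le2^{ns},\qquad P(B(G_n))\to1.
\end{equation}
Nothing else about $R^P_X(D)$ will be used.

\subsection{Optimality of separation over a general, compound channel}

\subsubsection{Theorem and proof}

\begin{theorem}[Optimality of separation; Theorem I.1 of \cite{AMS}]\label{Main}
Let the source be i.i.d., let the distortion be additive, and allow random codes.

(a) If $\mathcal A$ communicates the source within distortion $D$, then every rate $R<R^P_X(D)$ is reliably achievable over $\mathcal A$. The code consumes the same channel resources as the given architecture.

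(b) If some rate $R>R^P_X(D)$ is reliably achievable over $\mathcal A$, then a source code followed by that channel code communicates the source within distortion $D$. It consumes the same channel resources as the channel code does with a uniform message.
\end{theorem}

\begin{IEEEproof}
Write $\rho\triangleq R^P_X(D)$, and consider (a). By (\ref{Box}),
\begin{equation}\label{Feasible}
P(B(\mathcal Y^n))\to1,
\end{equation}
so $\rho$ is finite. Fix $r$ with $R<r<\rho$.

\emph{Step 1. Removal of heavy balls:}
Let $C_n$ maximize
\[
P(B(C))-2^{-nr}|C|
\]
over all $C\subseteq\mathcal Y^n$. Comparison with the empty set gives
\begin{equation}\label{Few}
|C_n|\le2^{nr},
\end{equation}
and comparison with $C_n\cup\{y\}$ gives
\begin{equation}\label{Light}
P\big(B(y)\setminus B(C_n)\big)\le2^{-nr}\quad\forall y\in\mathcal Y^n.
\end{equation}
Denote the removed probability by $a_n\triangleq P(B(C_n))$.

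\emph{Step 2. The channel code and its error analysis:}
With fresh shared randomness, draw for each message $m$ an independent copy $Z_m$ of $X^n$. To send $m$, feed $Z_m$ to the given architecture. Its input has the law of the source, so (\ref{Box}) applies and the channel input distribution is unchanged. On seeing the output $Y^n$, decode to the unique $m'$ with
\[
Z_{m'}\in B(Y^n)\setminus B(C_n),
\]
and report an error if there is no such index or more than one.

The transmitted word fails this test with probability at most $\omega_n+a_n$. Any other word is independent of $Y^n$, so by (\ref{Light}) it passes with probability at most $2^{-nr}$. Hence, for every message and every $k\in\mathcal A$,
\begin{equation}\label{Error}
\Pr(\text{error})\le\omega_n+a_n+2^{-n(r-R)}.
\end{equation}
It remains to show that $a_n\to0$.

\emph{Step 3. The removed probability vanishes:}
Let $\gamma>0$ be such that distinct values of $d$ differ by at least $\gamma$. Fix $\epsilon\in(0,1)$, take non-empty $G_n$ as in (\ref{RD}) with $s=\rho+\epsilon$, and put $\eta_n\triangleq1-P(B(G_n))$. Fix any $n$ large enough that $2/n<\epsilon$ and $\eta_nd_{\max}<\gamma\epsilon$.

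Describe a source block by a word of $C_n$ which covers it, if there is one, and otherwise by a nearest word of $G_n$. This takes one flag bit and an index of $\lceil nr\rceil$ or $\lceil n(\rho+\epsilon)\rceil$ bits. The mean number of bits per letter is at most
\begin{align}
&\tfrac2n+a_nr+(1-a_n)(\rho+\epsilon)\nonumber\\
&\hspace{2cm}<\tau\triangleq\rho-a_n(\rho-r)+2\epsilon.\label{Mean}
\end{align}
The mean distortion per letter is at most $D+\eta_nd_{\max}<D+\gamma\epsilon$.

Cut $X^L$ into blocks of length $n$, describe each in this way, and reproduce the fewer than $n$ leftover letters by a fixed symbol. By the weak law of large numbers, with probability tending to $1$ as $L\to\infty$, the description and the reproduction $y$ satisfy
\begin{equation}\label{Long}
\text{length}\le L\tau,\qquad d^L(X^L,y)\le LD+\gamma\lfloor\epsilon L\rfloor.
\end{equation}
For a given $L$, no description is a prefix of another. So the set $H_L$ of words with a description of length at most $L\tau$ has at most $2^{L\tau}$ members.

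The small excess of distortion in (\ref{Long}) is now repaired. By (\ref{Feasible}), with probability tending to $1$, some word covers $X^L$. In that case, as long as $y$ does not cover $X^L$, additivity shows that changing a suitable letter of $y$ lowers the distortion, and it lowers it by at least $\gamma$. So at most $\lfloor\epsilon L\rfloor$ changes are needed. Thus the set $H_L'$ of words within Hamming distance $\epsilon L$ of $H_L$ has $P(B(H_L'))\to1$.

The number of words within that distance of a given word is at most
\[
\sum_{j\le\epsilon L}\binom Lj|\mathcal Y|^j
\le\epsilon^{-\epsilon L}(1+\epsilon|\mathcal Y|)^L=2^{L\phi(\epsilon)},
\]
where $\phi(\epsilon)\triangleq\epsilon\log(1/\epsilon)+\log(1+\epsilon|\mathcal Y|)$. The definition of $\rho$, applied to $H'_L$, gives $\rho\le\tau+\phi(\epsilon)$. In other words,
\[
a_n(\rho-r)\le2\epsilon+\phi(\epsilon).
\]
This holds for all large $n$, and the right side tends to $0$ with $\epsilon$. Hence $a_n\to0$, and (a) follows from (\ref{Error}).

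\emph{Proof of (b):}
This is the usual concatenation. Let $M=2^{\lfloor nR\rfloor}$, and let $\delta_n\to0$ bound the error probability of the channel code. Take $G_n$ as in (\ref{RD}) with $\rho<s<R$, so that $|G_n|\le M$ for large $n$. Let $J$ be the index of a word of $G_n$ nearest to $X^n$, and let $S$ be a fresh shared uniform residue modulo $M$. The source encoder emits $J+S$ modulo $M$. The source decoder subtracts $S$ from the decoded message and outputs the word with that index, or a fixed word if there is none. The message is uniform and independent of the channel code, which gives the assertion on resources. The probability of excess distortion is at most $1-P(B(G_n))+\delta_n\to0$, uniformly in $k$.
\end{IEEEproof}

\subsubsection{Extension}

It is conjectured in \cite{AMS} that the theorem holds for many stationary ergodic sources. The $\psi$-mixing case is treated in \cite{AMS2}, and stationary ergodic sources are listed in \cite{EF} as a topic for further research. The proof above needs no mixing condition.

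\begin{theorem}\label{Ergodic}
With finite alphabets, additive distortion and random codes, both parts of Theorem \ref{Main} hold for every stationary ergodic source.
\end{theorem}

Independence of the source letters was used only to obtain (\ref{Long}). The Appendix obtains (\ref{Long}) from the ergodic theorem, and so proves Theorem \ref{Ergodic}.

\subsection{A note on what has been simplified}

Theorem \ref{Main} relates two operational quantities. The proof in \cite{AMS} passes from one to the other through a mutual information formula, and so rests on three pieces of theory: the probability estimates for joint types, the continuity of that formula in the source distribution, and the rate-distortion coding theorem. The first two can be traded for a bound based on tilted information \cite{KV}, but that route needs the optimality conditions of the mutual information problem, and it still needs the coding theorem.

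None of these is used above. The bound (\ref{Light}), which corresponds to the type calculation, is immediate from the choice of $C_n$. Step 3 needs no coding theorem because the good source codes $G_n$ are supplied by the definition of $R^P_X(D)$. No value of $D$ needs separate treatment, and letters need not have a reproduction of zero distortion.

The method of types does give two things which this proof does not: an explicit typical set, and exponential decay of the probability of its complement. Neither is part of the theorem.

\subsection{Recapitulation for Part I}

Separation was proved by removing heavy balls, decoding on what remains, and observing that a removed set of appreciable probability would yield a source code of rate below $R^P_X(D)$.

\section{Part II: the multi-user setting}

\subsection{Introduction to Part II and its contribution}

Separation for independent unicast sources is proved in \cite{Tian} for media with finite memory and in \cite{AMS} for general, compound media. The argument in \cite{AMS} converts one pair of users at a time, and rests on the observation that codewords with the law of the source do not disturb the other users. The same observation is used here, with (\ref{Error}) applied to all pairs at once.

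\subsection{Notation and definitions for Part II}

There are $N$ users, with finite medium alphabets $\mathcal I_i$ and $\mathcal O_i$. A medium is a sequence of transition probabilities from $\prod_i\mathcal I_i^n$ to $\prod_i\mathcal O_i^n$, and $\mathcal B$ is a non-empty set of media. User $i$ holds a source $X_{ij}$ intended for user $j$, with finite alphabets, additive distortion $d_{ij}$ and level $D_{ij}$.

Each user has a modem. The modems may share randomness but may not depend on the medium. Together with the medium, they turn the blocks $(X_{ij}^n)$ into reproductions $(Y_{ij}^n)$, with $Y^n_{ij}$ delivered at user $j$. $\mathcal B$ communicates the sources within the levels $D_{ij}$ if, for some modems, (\ref{Box}) holds for every pair, uniformly over $\mathcal B$. Rates $(R_{ij})$ are reliably achievable if the probability that any message is decoded wrongly can be made to tend to $0$, uniformly over message tuples and over $\mathcal B$. Resource consumption is determined by the distribution of the medium inputs.

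\subsection{Optimality of separation over a general, compound medium in the unicast setting}

\begin{theorem}[Theorem II.1 of \cite{AMS}, extended to ergodic sources]\label{Multi}
Allow random codes. Let the sources $X_{ij}$ be mutually independent, and let each be i.i.d.\ or, more generally, stationary ergodic.

(a) If $\mathcal B$ communicates the sources within the levels $D_{ij}$, then any rates $R_{ij}<R^P_{X_{ij}}(D_{ij})$ are simultaneously reliably achievable, with unchanged resource consumption at every user.

(b) If some rates $R_{ij}>R^P_{X_{ij}}(D_{ij})$ are simultaneously reliably achievable, then a separation architecture communicates the sources within the levels $D_{ij}$. At every user, it consumes the same resources as the reliable code does with independent, uniform messages.
\end{theorem}

\begin{IEEEproof}
(a) For each pair, choose $r_{ij}$ strictly between $R_{ij}$ and $R^P_{X_{ij}}(D_{ij})$. Steps 1 and 3 involve only the source, the distortion and (\ref{Feasible}). They therefore give sets $C_{ij,n}$ with removed probabilities $a_{ij,n}\to0$. Place the code of Step 2 on top of the given modems for every pair, with independent codebooks. A pair with no message to send feeds in an independent copy of its source.

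Fix all the messages. The transmitted words are independent and have the laws of the sources. Since the sources are independent too, the joint law of the modem inputs is unchanged. So the resource consumption is unchanged, and (\ref{Box}) holds for each pair. Every word which is not transmitted is independent of all outputs. Thus (\ref{Error}) holds for each pair, and the probability of any error is at most
\[
\sum_{i,j}\big(\omega_{ij,n}+a_{ij,n}+2^{-n(r_{ij}-R_{ij})}\big)\to0.
\]

(b) Use the source code of Theorem \ref{Main}(b) for each pair, with independent shifts $S_{ij}$. The messages are then independent and uniform, and the bound on excess distortion given there applies to each pair.
\end{IEEEproof}

\subsection{Recapitulation for Part II}

For independent sources, the multi-user theorem follows by summing the point-to-point bound over the pairs of users.

\section{Part III: the uniform source}

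\subsection{Introduction to Part III and its contribution}

Part III of \cite{AMS} explains separation for a source which is uniform on a type class by matching a random covering calculation with a random packing calculation. Here the link between covering and packing is the pair (\ref{Few}), (\ref{Light}), which holds for any source and any distortion function. Only Step 3 has to be replaced. This is done by covering with random permutations, as in Ahlswede's covering lemma \cite{Ahlswede}.

\subsection{Notation and definitions for Part III}

Let $p_X$ take rational values, and let $n$ run through the block-lengths for which every $np_X(x)$ is an integer. The uniform source $U^n$ is uniform on the set $\mathcal U^n$ of words with empirical distribution $p_X$, and $P$ now denotes its law. The distortion $d^n:\mathcal X^n\times\mathcal Y^n\to[0,\infty)$ need not be additive. It is permutation invariant: $d^n(\pi x,\pi y)=d^n(x,y)$ for every permutation $\pi$ of the coordinates.

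$R^P_U(D)$ is defined by (\ref{RD}). $R^P_U(D,\inf)$ is defined in the same way, except that $P(B(G_n))\to1$ is required only along a subsequence.

\subsection{Optimality of separation for the uniform source}

\begin{theorem}[Theorem III.1 of \cite{AMS}]\label{Uniform}
Allow random codes, let the distortion be permutation invariant, and suppose that $R^P_U(D,\inf)=R^P_U(D)$. Then both parts of Theorem \ref{Main} hold for the uniform source, with $R^P_U(D)$ in place of $R^P_X(D)$.
\end{theorem}

\begin{IEEEproof}
Steps 1 and 2, with $R<r<R^P_U(D,\inf)$, and the proof of (b) apply as written. It remains to show that $a_n\to0$.

Suppose that $a_n\ge a>0$ for infinitely many $n$. For such $n$, draw independent uniform permutations $\pi_1,\dots,\pi_n$, and let $G_n=\bigcup_i\pi_iC_n$. A fixed $u\in\mathcal U^n$ lies in $B(\pi_iC_n)$ exactly when $\pi_i^{-1}u\in B(C_n)$. This has probability $a_n$, because $\pi_i^{-1}u$ is uniform on $\mathcal U^n$. Averaging over $u$ shows that some choice of the permutations gives
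\[
P(B(G_n))\ge1-(1-a)^n,\qquad |G_n|\le n2^{nr}.
\]
Hence $R^P_U(D,\inf)\le r$, a contradiction.
\end{IEEEproof}

\subsection{Recapitulation for Part III}

On a type class, a codebook which covers a fixed fraction of the source can be enlarged, at no cost in rate, to cover nearly all of it. This takes the place of Step 3.

\section{Recapitulation}

The three separation theorems of \cite{AMS} were derived from the single bound (\ref{Error}). That bound holds for every source and every distortion function on finite alphabets. The source model is needed only to show that the removed probability $a_n$ vanishes.

\appendix[Proof of Theorem \ref{Ergodic}]

It is enough to obtain (\ref{Long}) for every sufficiently large $n$. The sequence of non-overlapping $n$-blocks of an ergodic source need not be ergodic, so the encoder is allowed to choose where the first block starts.

Keep the notation of Step 3. Choose $\lambda>0$ with
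\[
(\rho+2\epsilon)d_{\max}/\lambda<\gamma\epsilon,
\]
and let $n$ be large enough that also $2/n+\lambda\eta_n<\epsilon$. For $x\in\mathcal X^n$, let $\ell(x)$ be the length of its description in Step 3, and put
\[
F(x)\triangleq\ell(x)+n\lambda\,\mathbf 1\{x\notin B(G_n)\}.
\]
The calculation in (\ref{Mean}) gives $E[F(X^n)]<n\tau$. By Birkhoff's theorem, time averages of a bounded function of a stationary ergodic process converge almost surely to its mean. Thus
\[
\frac1L\sum_{i=0}^{L-n}F(X_{i+1},\dots,X_{i+n})\to E[F(X^n)].
\]
Grouped by $i$ modulo $n$, the windows in this sum form $n$ parsings of $X^L$ into disjoint blocks. Each parsing leaves fewer than $2n$ letters over. By averaging over the parsings, with probability tending to $1$, one of them has
\begin{equation}\label{Parsing}
\sum_{\text{blocks}}F\le L\tau-\lceil\log n\rceil.
\end{equation}
Name this parsing with $\lceil\log n\rceil$ bits, describe its blocks as in Step 3, and reproduce the leftover letters by a fixed symbol. These descriptions are again prefix-free, and by (\ref{Parsing}) the length is at most $L\tau$.

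By (\ref{Parsing}) again, the blocks outside $B(G_n)$ contain at most $L\tau/\lambda\le L(\rho+2\epsilon)/\lambda$ letters. Every other block has distortion at most $nD$. The total distortion is therefore at most
\[
LD+L(\rho+2\epsilon)d_{\max}/\lambda+2nd_{\max},
\]
which is at most $LD+\gamma\lfloor\epsilon L\rfloor$ for large $L$. This is (\ref{Long}), and the rest of the proof of Theorem \ref{Main} applies unchanged. \hfill$\blacksquare$

\end{document}
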